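# UNIVERSAL DYNAMICS FROM REWARD STANDARDIZATION: GRPO ON NOISY BANDITS WITH THREE OR MORE ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Within-group reward standardization lets the reward noise choose the learning dynamics. We study on-policy GRPO, without clipping or a KL penalty, for a tabular softmax policy on a finite bandit with independent rewards. Fix any group size $G\ge2$ and any positive, strictly increasing variance denominator. Up to positive scale, the fields induced by finitely supported reward laws are exactly the centered polynomial fields of degree at most $G-1$. The order of the arm means can be prescribed separately.

For every $G\ge3$, this classification has three consequences. First, the expected update can reproduce any trajectory of a polynomial differential equation on a positive orthant, exactly up to a change of time. For the usual denominators, its convergence to the best arm is undecidable. Second, an open set of four-armed bandits gives the expected update a Lorenz attractor. Third, the sampled algorithm, with small square-summable steps and high probability, can follow any inward-pointing Lipschitz flow on a ball over every time window of a prescribed length. With $G=2$, the logit flow has no compact attractor. The bandits are constructed for each $G$ and denominator, and their signal can be small relative to their noise.

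## 1 INTRODUCTION

Softmax policy gradient finds the best arm of a bandit, with exact or sampled gradients (Mei et al., 2020; 2023). GRPO adds a normalization: it divides each centered reward by the standard deviation of its group (Shao et al., 2024). We ask: *which learning dynamics does this division make possible?*

Anonymous (2027) shows that the expected update is a polynomial field. It has a potential on the outcome simplex exactly when there are at most two reward levels. That paper notes that the absence of a potential need not cause cycles, nonconvergence or lost reward, and it leaves those possibilities open.

Three dice show that cycles occur. Let three arms pay uniform draws from $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. With two rollouts and no stabilizer, the advantage is the sign of the reward difference. Each die beats the next with probability $5/9$, so the expected advantages under the policy $p$ are

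$$\tfrac19\,(p_2-p_3,\ p_3-p_1,\ p_1-p_2).$$

The logits circle the uniform policy on level sets of $\sum_o e^{-\theta_o}$.

We determine everything that can replace this example. The expected advantages must have degree at most $G-1$ and average to zero under the policy. Up to scale, there is no other constraint (Section 3). The polynomial converse of Anonymous (2027) obtains a field by designing the advantage rule. Here the rule is GRPO, the rollouts are independent, and only the $K$ reward laws vary.

A third rollout makes the resulting dynamics universal. Pairs of arms simulate polynomial differential equations exactly, which makes convergence undecidable (Section 4). A second construction is approximate, but it survives sampling noise and perturbations of the reward probabilities for the whole run (Section 5).

## 2 GRPO on a Bandit with Independent Rewards

Fix $K\ge2$ arms and $G\ge2$. A *bandit* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of reward laws with finite means. The policy is $p_o=e^{\theta_o}/Z$, where $Z=\sum_oe^{\theta_o}$. A group consists of $G$ independent pairs $(O_i,R_i)$, with $O_i\sim p$ and $R_i\sim\nu_{O_i}$. For $r\in\mathbb R^G$, set

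$$\bar r=\frac1G\sum_ir_i,\qquad V(r)=\frac1G\sum_i(r_i-\bar r)^2,\qquad A_i(r)=\frac{r_i-\bar r}{D(V(r))},\tag{1}$$

with $A(r)=0$ when $V(r)=0$.

Throughout, $D:(0,\infty)\to(0,\infty)$ is strictly increasing and $\sqrt v/D(v)$ is bounded on $(0,1]$. Continuity is not required. The class contains every positive, strictly increasing function on $[0,\infty)$. It also contains the *usual denominators* $\sqrt{v+\epsilon}$ and $\sqrt v+\epsilon$, with $\epsilon\ge0$.

The advantages sum to zero, so the sampled algorithm is

$$\theta_{k+1}=\theta_k+\eta_k\widehat g_k,\qquad \widehat g=\frac1G\sum_iA_i(R)\nabla_\theta\log p_{O_i}=\frac1G\sum_iA_i(R)\,e_{O_i}.\tag{2}$$

The *field* of the bandit is $q^\nu_o(p)=\mathbb E[A_1\mid O_1=o]$. The *expected flow* is

$$\dot\theta=\mathbb E[\widehat g]=p\circ q^\nu(p),\tag{3}$$

where $\circ$ is the componentwise product. Both dynamics preserve $\sum_o\theta_o$, so we work on $\mathbf 1^\perp$. The uniform policy is $\theta=0$.

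This model lies within the setting of Anonymous (2027) when the laws have finite support. Take $(o,r)$ as the outcome, with deterministic reward $r$ and probability $p_o\nu_o(r)$. Reward noise is then the part of a rollout that the trained parameters do not control.

## 3 Which fields can reward noise induce?

Let $\mathfrak Z_G$ be the space of polynomial fields $q$ on the simplex that have degree at most $G-1$ and are *centered*: $\sum_op_oq_o(p)=0$. Conditioning on one rollout shows that $q^\nu\in\mathfrak Z_G$ for every bandit. The dimension of this space is

$$N=K\binom{K+G-2}{G-1}-\binom{K+G-1}{G}\le K^G.$$

**Theorem 1 (Field classification).** *For every $G,K\ge2$ and every $D$ in Section 2, there is a set $S\subset\mathbb R$ of at most $2(GN+K)$ reward levels with the following property. For every $q\in\mathfrak Z_G$, every $m\in\mathbb R^K$, and all sufficiently small $c>0$, some bandit whose laws all have support $S$ satisfies*

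$$q^\nu=c\,q,\qquad \int r\,d\nu_o(r)=\tfrac12+c\,m_o\quad(o=1,\dots,K).\tag{4}$$

*If $D$ is real-analytic on $(0,\infty)$, as the usual denominators are, one can take $S\subset[0,1]$.*

**Proof idea.** The field is a degree-$G$ function of the reward laws, and each law enters every group that contains its arm. Its coefficients therefore cannot be set one group at a time. We separate them by frequency. Because $A$ is shift-invariant, oscillations in $G$ reward densities interact only when their frequencies nearly sum to zero. Because $A$ is odd, interactions containing an even number of sines vanish. We choose $N$ frequency tuples so that each controls one basis field and all other interactions are exactly zero. A determinant argument then passes to finite support. Appendix A gives the proof.

Subtracting the baseline $\sum_op_oq_o$ centers a field and raises its degree by at most one. Hence GRPO with $G$ rollouts can reproduce, up to scale, every field that the rules of Anonymous (2027) represent with $G-1$ rollouts. One such field is $q_o=\sum_jp_jm_j-m_o$. For this choice, Equation 4 gives

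$$\mathbb E[\widehat g]=-\nabla_\theta\,\mathbb E[R]\quad\text{at every policy.}$$

The number of levels must grow with $K$. Bandits on $S$ have $K(|S|-1)$ parameters, so the conclusion of Theorem 1 requires $|S|\ge N/K$. The scale, however, need not be exponentially small in $K$, at least for continuous rewards.

**Proposition 1 (Polynomial scale).** *Let $D(v)=\sqrt v$. There is a fixed Schwartz probability density $g$ such that, for each $G\ge2$, some constant $C_G$ has the following property. If $q\in\mathfrak Z_G$ and the homogeneous coefficients of $p\circ q$ are at most $K^{-C_G}$ in absolute value, then $q=q^\nu$ for mean-zero reward densities between $g/2$ and $3g/2$.*

## 4 Which flows can the expected update follow?

**Theorem 2 (Exact simulation).** *Fix $G\ge3$. Let $P$ be a polynomial vector field, and let $x:[0,\tau_{\max})\to(0,\infty)^d$ be a maximal forward solution of $x'=P(x)$ in the positive orthant. There is a finitely supported bandit, with arms $(j,\pm)$ for $j=1,\dots,J$, whose expected flow from the uniform policy satisfies*

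$$x_i(\tau(t))=x_i(0)\sqrt{p_{i,+}(t)/p_{i,-}(t)}\qquad(i\le d,\ t\ge0).$$

*Here $\tau$ is an increasing bijection from $[0,\infty)$ onto $[0,\tau_{\max})$. The arm means can have any prescribed order.*

**Construction.** In the coordinates $z_i=\log(x_i/x_i(0))$, the equation becomes

$$z'=f(z)=\sum_{j=1}^Jv_j\,e^{\langle\beta_j,z\rangle},\qquad v_j\in\mathbb R^d,\quad\beta_j\in\mathbb Z^d.\tag{5}$$

Terms with $v_j=0$ may be added freely, so take $\beta_i=e_i$ for $i\le d$. Define

$$L_j(p)=\sum_k\langle\beta_j,v_k\rangle\,p_{k,+},\qquad q_{j,+}=p_{j,-}L_j,\qquad q_{j,-}=-p_{j,+}L_j.\tag{6}$$

The two arms of each pair cancel in $\sum_op_oq_o$. Thus $q\in\mathfrak Z_3\subseteq\mathfrak Z_G$, whatever the degree of $P$. Their logits move in opposite directions, which makes $p_{j,+}p_{j,-}$ the same for all pairs. The softmax factors then change only the speed (Appendix B.1).

### 4.1 CONVERGENCE TO THE BEST ARM IS UNDECIDABLE

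**Corollary 1 (Undecidability).** *Fix $G\ge3$ and a usual denominator with rational $\epsilon\ge0$. Consider finitely supported bandits with rewards in $[0,1]$, real algebraic levels and probabilities, and a unique arm of largest mean. No algorithm decides whether the expected flow from the uniform policy converges to that arm.*

The reduction simulates a search for a root of an elementary function. If a root exists, the logits stay bounded. Otherwise the best arm takes all the probability (Appendix B.2). With a constant denominator, Equation 3 is a multiple of the ordinary policy-gradient flow, and the answer is always yes.

## 5 Does the behavior survive sampling and perturbation?

Theorem 2 requires exact reward probabilities and exact expectations. The next result requires neither. An *open set of bandits* is an open set of probability tables on a fixed finite $S$. For the usual denominators, $S\subset[0,1]$ throughout this section.

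**Theorem 3 (Robust simulation by the sampled algorithm).** *Fix $G\ge3$. Let $X$ be a Lipschitz vector field on the closed unit ball $B\subset\mathbb R^d$, with $\langle x,X(x)\rangle<0$ on $\partial B$, and let $\varphi_t$ be its forward flow. Fix an interior point $x_0$, a window length $T>0$ and $\varepsilon\in(0,1)$.*

*There are a nonempty open set $\mathcal U$ of bandits, an affine map $\pi$ from logits to $\mathbb R^d$ with $\pi(0)=x_0$, and constants $\lambda,\eta_*>0$ with the following property. Run Equation 2 from $\theta_0=0$ on any $\nu\in\mathcal U$, with deterministic positive steps satisfying $\sum_k\eta_k^2\le\eta_*^2$. Put $\tau_k=\lambda\sum_{i<k}\eta_i$. With probability at least $1-\varepsilon$, the logits stay bounded, every $\pi(\theta_k)$ lies in $B$, and*

$$\big|\pi(\theta_l)-\varphi_{\tau_l-\tau_k}(\pi(\theta_k))\big|\le\varepsilon\quad\text{for all }k\le l\text{ with }\tau_l-\tau_k\le T.\tag{7}$$

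*The set $\mathcal U$ contains bandits with every ordering of the arm means.*

**Proof idea.** Near the uniform policy, $\mathfrak Z_3$ supplies every affine vector field together with every quadratic term that conserves the Euclidean norm. Within this class, fast auxiliary variables can track the monomials of a polynomial approximation to $X$. The resulting system has a trapping region that small martingale noise cannot cross (Appendix C).

For example, take $X(x)=(1-4|x|^2)x+(-x_2,x_1)$, with $|x_0|=1/2$ and $T=2$. For $t\in[1,2]$, the flow maps the annulus $1/4\le|x|\le3/4$ into its interior and rotates it by the angle $t$. If $\varepsilon$ and the steps are small and $\sum_k\eta_k=\infty$, Equation 7 applies to infinitely many consecutive such windows. The sampled policy then circulates forever, with probability at least $1-\varepsilon$, although its steps tend to zero.

### 5.1 THREE ROLLOUTS ARE THE THRESHOLD FOR ATTRACTORS

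**Proposition 2 (Rollout threshold).**

*(a) For every $G\ge3$, there is a nonempty open set of four-armed bandits whose expected flow has a Lorenz attractor with the uniform policy in its basin.*

*(b) For $G=2$ and any bandit, the expected flow preserves the measure $Z(\theta)^2d\theta$ on $\mathbf 1^\perp$. No time-$t$ map sends a nonempty compact set into its own interior, so there is no compact attractor.*

Four arms are also necessary in (a). With fewer arms, the flow has dimension at most two.

## 6 Related work

**Objectives of group-relative updates.** Davis & Recht (2025) identify the objective of GRPO for binary rewards, and Rad et al. (2026) give a Lyapunov analysis under binary verifier noise. Hernandez et al. (2026) exhibit a non-conservative three-level field for softmax advantages. The closest work is Anonymous (2027), whose polynomial representation and reward-level classification are our starting point. Gao et al. (2026) interpret group centering as a zero-sum game when each reward depends on the other responses. Our rewards have no such dependence, so the denominator creates all of the interaction.

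**Comparisons of independent rewards.** Liu et al. (2025) point out the bias of standardization. Vojnovic & Yun (2025) relate two-rollout GRPO to pairwise preferences, and Yu (2026) gives a bandit on which comparison updates and GRPO prefer the lower mean. Intransitive random variables go back to Steinhaus & Trybuła (1959), and dice realize every tournament (Moon & Moser, 1967). The case $G=2$, $D(v)=\sqrt v$ of Theorem 1 is a weighted form of that classical phenomenon. Universality theorems for tensors (Bik et al., 2022) are algebraic relatives, without the positivity that probability laws require. Our isolated frequency tuples resemble those used in oscillatory control (Liu, 1997).

**Universal dynamics.** Smale (1976) embeds arbitrary dynamics in competition models. Andrade et al. (2021; 2022) prove universality and Turing completeness for replicator dynamics with a freely chosen payoff matrix. They use the monomial embedding of Brenig & Goriely (1989), which also underlies Equation 5. The pairing in Equation 6 adapts it to centered advantages and ordinary logit gradients. Norm-conserving quadratic systems play a similar intermediate role for the Euler equations (Tao, 2018; Torres de Lizaur, 2022). We also use three established devices: fast variables that compute products (Wilhelm, 2000), undecidable elementary functions inside differential equations (da Costa & Doria, 1991), and the ODE method (Benaïm, 1999).

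## 7 Discussion and Limitations

Over noisy bandits, degree and centering are the only scale-invariant constraints on the expected GRPO update. A convergence theorem for finite groups must therefore restrict the reward laws beyond boundedness, independence and a unique best arm.

These are worst-case constructions. Each bandit depends on $G$ and $D$, and we do not claim that a fixed bandit behaves this way as $G$ grows. The reward laws can have many levels and small mean gaps. We bound the scale $c$ only in the setting of Proposition 1, and we give no useful bound on $\eta_*$. The robust constructions stay near the uniform policy, while undecidability concerns the exact expected flow. Clipping, KL penalties and adaptive optimizers are not analyzed. The results do not say how often such dynamics occur in language-model training.

## A PROOF OF THE FIELD CLASSIFICATION

### A.1 Coordinates

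Homogenizing with $\sum_op_o=1$ writes each $q\in\mathfrak Z_G$ uniquely as

$$p\circ q=\sum_{|n|=G}w_n\,p^n,\qquad w_n\in W_n=\Big\{w\in\mathbb R^K:\ \sum_ow_o=0,\ \ w_o=0\text{ if }n_o=0\Big\}.$$

Every such family $(w_n)$ occurs. Thus $\mathfrak Z_G\cong\bigoplus_nW_n$, which gives the formula for $N$.

Let $H=\{a\in\mathbb R^G:\sum_ia_i=0\}$. The map $A:\mathbb R^G\to H$ is Borel, odd, permutation-equivariant and invariant under shifts along $\mathbf 1$. The assumptions on $D$ give $|A(r)|\le C(1+|r|)$.

For a label tuple $\ell\in\{1,\dots,K\}^G$ with count vector $n(\ell)$, put $\ell_*a=\sum_ia_ie_{\ell_i}$. This maps $H$ onto $W_{n(\ell)}$. Conditioning on all labels in Equation 2 gives

$$p\circ q^\nu=\frac1G\sum_\ell p^{n(\ell)}\;\ell_*\!\int A(r)\,d\nu_{\ell_1}(r_1)\cdots d\nu_{\ell_G}(r_G).\tag{8}$$

We use this formula to define $q^\nu\in\mathfrak Z_G$ also for signed measures with finite first moments. If every $\nu_o$ is even, then $q^\nu=0$.

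### A.2 The spectrum of standardization

Let $\Omega$ be the support of the Fourier transform of the tempered distribution $A$. Shift invariance gives $\Omega\subset H$.

**Lemma 1.** *No finite union of proper affine subspaces of $H$ contains $\Omega$.*

*Proof.* On $H$ we have $A(x)=x/D(|x|^2/G)$.

Suppose $G\ge3$. If $\Omega\subset\{0\}$, then $A$ agrees almost everywhere with a polynomial. Oddness and linear growth make that polynomial linear. Then $A(2x)=2A(x)$ almost everywhere, contrary to strict monotonicity of $D$. So $\Omega$ has a nonzero point. Since $A$ commutes with the orthogonal group of $H$, the set $\Omega$ contains a sphere of positive radius. As $\dim H\ge2$, each proper affine subspace meets this sphere in a null set.

Suppose $G=2$. We must show that $\Omega$ is infinite. Let $d_\infty=\lim_{v\to\infty}1/D(v)$. If $\Omega$ were finite, the function $x/D(x^2/2)-d_\infty x$ would agree almost everywhere with a finite sum $E(x)=\sum_kx^kT_k(x)$. Here each $T_k$ is a finite trigonometric sum with real frequencies. The function $E$ is odd, is $o(x)$ at infinity, and is positive almost everywhere on $(0,\infty)$.

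A nonzero trigonometric sum has positive mean square and cannot tend to zero. Hence $E=T_0$, a finite sum of sines. Its primitive is bounded, so the bounded nonnegative function $E$ is integrable on $(0,\infty)$. Its mean square is then zero, giving $E=0$. This contradicts positivity. □

Choose a nonzero, smooth, even, nonnegative function supported in $[-1/2,1/2]$. Let $g$ be the square of its Fourier transform, normalized to have integral one. Then $g$ is an even Schwartz density with $g(0)>0$. Its transform $\widehat g$ is nonnegative and supported in $[-1,1]$. Put $g_b(x)=b\,g(bx)$ and

$$a_b(\xi)=\int A(r)\sin\langle\xi,r\rangle\prod_ig_b(r_i)\,dr\ \in H.$$

By parity, $a_b$ is a nonzero constant multiple of the Fourier transform of $A\prod_ig_b(r_i)$. It has two properties.

- **(F1)** If $|\sum_i\xi_i|>Gb$, then $a_b(\xi)=0$. Indeed, this transform is supported in $H+[-b,b]^G$.
- **(F2)** If an open set $U$ meets $\Omega$, then $a_b$ is not identically zero on $U$ for all sufficiently small $b$. Indeed, $A\prod_ig(br_i)/g(0)^G\to A$ as tempered distributions when $b\to0$, so the transforms converge too.

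### A.3 Isolated frequency tuples

Consider integer arrays $k=(k_i^\gamma)$, with $\gamma\le N$, $i\le G$ and $\sum_{\gamma,i}|k_i^\gamma|\le G$. Call $k$ *trivial* if every block $k^\gamma$ is a multiple of $\mathbf 1$. A trivial array is either zero, or equals $\pm\mathbf 1$ on one block and zero on the others.

**Lemma 2.** *There are $b>0$, vectors $\xi^\gamma\in\mathbb R^G$ and label tuples $\ell^\gamma$ such that, with $a^\gamma=a_b(\xi^\gamma)$:*

*(i) $|\sum_{\gamma,i}k_i^\gamma\xi_i^\gamma|>Gb$ for every nontrivial $k$;*

*(ii) the $N$ vectors $p^{n(\ell^\gamma)}\ell^\gamma_*a^\gamma$ form a basis of $\{p\circ q:q\in\mathfrak Z_G\}$.*

*Proof.* Choose $\xi^1,\dots,\xi^N\in\Omega$ in order. Constant blocks of $k$ contribute zero to the sum in (i), because $\Omega\subset H$. If $\gamma$ is the last nonconstant block, the sum vanishes only on a proper affine subspace of choices $\xi^\gamma\in H$. That subspace is determined by the earlier choices. There are finitely many $k$, so Lemma 1 lets us avoid all these subspaces.

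All nontrivial sums now have absolute value at least some $\Delta>0$. Take $b<\Delta/(2G)$ sufficiently small. By (F2), we can move each $\xi^\gamma$ by less than $\Delta/(2G)$ in the maximum norm so that $a^\gamma\ne0$. The nontrivial sums remain larger than $\Delta/2>Gb$ in absolute value. This proves (i).

The coordinate permutations of a nonzero $a\in H$ span $H$. Indeed, swapping two unequal coordinates and subtracting gives a nonzero multiple of some $e_i-e_j$. Hence the vectors $\ell_*a$ with $n(\ell)=n$ span $W_n$. Assign $\dim W_n$ of the indices $\gamma$ to each $n$. Choose their labels successively so that $\ell_*^\gamma a^\gamma$ lies outside the span already obtained in $W_n$. This proves (ii). □

### A.4 Exact realization by densities

Let $\kappa=1/(2GN)$. For $t\in[-\kappa,\kappa]^N$, give arm $o$ the density

$$g_b(x)\Big[1+\kappa\sum_\gamma\ \sum_{i<G:\ \ell_i^\gamma=o}\cos(\xi_i^\gamma x)+\sum_{\gamma:\ \ell_G^\gamma=o}t_\gamma\sin(\xi_G^\gamma x)\Big].\tag{9}$$

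The bracket lies in $[1/2,3/2]$. Lemma 2(i), applied to unit arrays, places every $\xi_i^\gamma$ outside the support of $\widehat{g_b}$. Each density therefore has mass one and mean zero.

**Lemma 3.** *The field of these densities satisfies*

$$p\circ q^\nu=(G-1)!\,(\kappa/2)^{G-1}\sum_\gamma t_\gamma\,p^{n(\ell^\gamma)}\,\ell_*^\gamma a^\gamma.\tag{10}$$

*Proof.* Expand Equation 8. Each term integrates $A\prod_ig_b(r_i)$ against a product of $G$ factors, one in each variable. A factor is either $1$ or a cosine or sine carrying an index $(\gamma,i)$.

If the number of sines is even, the integrand is odd and the term vanishes.

If the number of sines is odd, expand the product as a combination of functions $\sin\langle\zeta,r\rangle$. For each of them, $\sum_j\zeta_j=\sum_{\gamma,i} k_i^\gamma\xi_i^\gamma$, where $k$ is a signed count of the indices used. The integer $\sum_\gamma k_G^\gamma$ is odd, so $k\ne0$. By (F1) and Lemma 2(i), the integral vanishes unless $k=\pm\mathbf 1$ on one block $\gamma$. The factors must then be exactly the $G$ factors of that block, in some order.

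In their standard order, their product is

$$\sin(\xi_G^\gamma r_G)\prod_{i<G}\cos(\xi_i^\gamma r_i)=2^{1-G}\sum_{s\in\{\pm1\}^{G-1}}\sin\Big(\xi_G^\gamma r_G+\sum_{i<G}s_i\xi_i^\gamma r_i\Big).$$

Only $s=\mathbf 1$ survives integration, and it gives $2^{1-G}a^\gamma$. The amplitudes contribute $\kappa^{G-1}t_\gamma$. By equivariance, all $G!$ orders contribute equally to Equation 8. □

Thus $t\mapsto q^\nu$ is the restriction of a linear isomorphism $\mathbb R^N\to\mathfrak Z_G$.

### A.5 Finite support and prescribed means

*Proof of Theorem 1.* For a tuple of signed measures, define

$$\Phi(\nu)=\Big(q^\nu,\ \big(\textstyle\int r\,d\nu_o\big)_{o}\Big)\in\mathfrak Z_G\times\mathbb R^K.$$

It vanishes at every even tuple. For an even tuple $\nu$ and odd tuples $h^1,\dots,h^{N+K}$, let $\mathcal D(\nu,h)$ be the determinant of the directional derivatives $d\Phi_\nu(h^j)$ in a fixed basis.

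*A nonzero determinant.* Take $\nu$ from Equation 9 at $t=0$. Use the $N$ sine directions, together with the $K$ directions that add $xg_b(x)\,dx$ to one arm. The sine directions leave the means unchanged and span $\mathfrak Z_G$ by Lemma 3. Each remaining direction changes exactly one mean. The matrix is block triangular, and $\mathcal D\ne0$.

*Finite support.* Regard all components of $(\nu,h)$ as one signed measure $\mu$ on finitely many disjoint copies of $\mathbb R$. Extend $\mathcal D$ to general $\mu$ by taking even parts of the $\nu$ components and odd parts of the $h$ components. By Equation 8, each entry in a field row is the integral of a fixed kernel against $\mu^{\otimes G}$. Each entry in a mean row is an integral against $\mu$. Expanding the determinant gives

$$\mathcal D=\int\Psi\,d\mu^{\otimes M},\qquad M=GN+K,$$

for a fixed Borel kernel $\Psi$, which we may symmetrize. The linear growth of $A$ ensures integrability.

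Since $\mathcal D\ne0$ for the densities, $\Psi(y_1,\dots,y_M)\ne0$ at some point. For $\mu=\sum_j\omega_j\delta_{y_j}$, the determinant is a polynomial in $\omega$. Its coefficient of $\omega_1\cdots\omega_M$ is $M!\,\Psi(y_1,\dots,y_M)\ne0$. Hence $\mathcal D(\nu,h)\ne0$ for some even $\nu$ and odd $h$ supported on a symmetric set $S_0$ of at most $2M$ points.

*Probability laws.* Fix these directions. The determinant is a nonzero polynomial in the weights of the even tuple $\nu$ on $S_0$. It is therefore nonzero at some tuple with all weights positive.

Let $u_o$ be the mass of $\nu_o$. Divide $\nu_o$ and every $h_o^j$ by $u_o$. This multiplies the $W_n$ component of $\Phi$ by $\prod_ou_o^{-n_o}$ and the $o$th mean by $1/u_o$. The determinant remains nonzero.

Odd measures have mass zero. Thus $\nu+\sum_js_jh^j$ is a bandit with full support $S_0$ for small $s$. The polynomial map $s\mapsto\Phi(\nu+\sum_js_jh^j)$ vanishes at zero and has invertible derivative there. By the inverse function theorem, these bandits attain $c(q,m)$ for all small $c$. Translating the rewards by $1/2$ leaves the field unchanged and gives Equation 4.

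*Rewards in $[0,1]$.* Suppose $D$ is analytic. Before the last step, dilate all atoms by a factor $\sigma>0$. Since $V(\sigma r)=\sigma^2V(r)$ and zero-variance groups contribute nothing, $\mathcal D$ is analytic in $\sigma\in(0,\infty)$. It is nonzero at $\sigma=1$, and hence at arbitrarily small $\sigma$. Choose such a $\sigma$ with $\sigma S_0\subset[-1/2,1/2]$. □

### A.6 The polynomial scale bound

*Proof of Proposition 1.* We make Lemma 2 quantitative, with $b=1$. Constants depend only on $G$.

There are at most $Q=(2GN+1)^G$ arrays $k$. Choose $\xi^\gamma=2G\,u^\gamma$ successively, where $u^\gamma\in H\cap\mathbb Z^G$ has its first $G-1$ coordinates in $\{1,\dots,Q+1\}$. Each forbidden relation excludes at most a fraction $1/(Q+1)$ of the choices, so all can be avoided. Every nontrivial sum then has absolute value at least $2G$. Also $2G\le|\xi^\gamma|\le K^{O(1)}$.

On $H$ we have $A(x)=\sqrt G\,x/|x|$. Away from zero, its Fourier transform is a nonzero constant times the Riesz kernel $\zeta/|\zeta|^G$ (Stein, 1970, Chapter III). Hence, for some $c_0\ne0$,

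$$a^\gamma=c_0\int_H\frac{\zeta}{|\zeta|^G}\prod_i\widehat g(\zeta_i-\xi_i^\gamma)\,d\zeta.$$

The weight is nonnegative and has a fixed positive mass. It is supported within distance $\sqrt G\le|\xi^\gamma|/2$ of $\xi^\gamma$. Taking the inner product with $\xi^\gamma$ gives $|a^\gamma|\ge c_1|\xi^\gamma|^{1-G}\ge K^{-O(1)}$.

For unit vectors $a\in H$ and $w\in W_n$, the quantity $\max_{n(\ell)=n}|\langle w,\ell_*a\rangle|$ is positive. Up to relabeling and unused arms, the number of count patterns is bounded in terms of $G$. Compactness therefore gives a lower bound $c_2>0$. At each step we can choose $\ell_*^\gamma a^\gamma/|a^\gamma|$ at distance at least $c_2$ from the preceding span. Each $W_n$ has dimension less than $G$, so these normalized bases have bounded inverses.

Finally, $\kappa\ge K^{-O(1)}$. Equation 10 can therefore be solved with $|t_\gamma|\le\kappa$ whenever the coefficients of $p\circ q$ are at most $K^{-C_G}$, for $C_G$ large enough. □

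## B EXACT SIMULATION AND UNDECIDABILITY

### B.1 Paired arms

*Proof of Theorem 2.* Apply Theorem 1 to the field in Equation 6, with $m$ in the desired order. The expected flow is

$$\dot\theta_{j,\pm}=\pm c\,p_{j,+}p_{j,-}L_j(p).$$

On the subspace $\theta_{j,\pm}=\pm\langle\beta_j,z\rangle$, we have

$$p_{j,+}p_{j,-}=Z^{-2},\qquad L_j(p)=\langle\beta_j,f(z)\rangle/Z.$$

This subspace contains the uniform policy and is invariant, with $\dot z=cf(z)/Z^3$. The solution exists for all $t$ because the right side of Equation 3 is bounded.

Set $\tau(t)=c\int_0^tZ^{-3}\,ds$. Then $dz/d\tau=f(z)$. Uniqueness gives $x_i(\tau(t))/x_i(0)=e^{z_i}=\sqrt{p_{i,+}/p_{i,-}}$.

If $\tau(\infty)<\tau_{\max}$, then $z$ stays in a compact set. The speed $\dot\tau$ is then bounded below, a contradiction. So $\tau$ maps onto $[0,\tau_{\max})$. □

### B.2 The reduction

We use the following theorem of Laczkovich (2003). No algorithm decides whether a given element of the ring generated by the integers and the functions $s$, $\sin s^n$ and $\sin(s\sin s^n)$, for $n\ge1$, has a real root.

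*Proof of Corollary 1.* Given such an element $\phi$, put $u(s)=\phi(s)^2\phi(-s)^2$. This lies in the same ring. It has a root in $[0,\infty)$ exactly when $\phi$ has a real root.

Let $\psi$ range over $s^n$ and $s\sin s^n$, for all $n$ up to the largest exponent used. Define a curve $\Gamma(s)$ with coordinates

$$\Gamma_1=1+s,\qquad 1+\tfrac12\sin\psi(s),\qquad\tfrac13\big(2+\cos\psi(s)\big).$$

Then $\Gamma(0)=\mathbf 1$, and every coordinate except the first stays in $[1/3,3/2]$. Both $u(s)$ and $\Gamma'(s)$ are computable polynomials in $\Gamma(s)$ with rational coefficients. Their product defines a polynomial field $P$. Its solution from $\mathbf 1$ is $\Gamma(s(\tau))$, where $s'=u(s)$ and $s(0)=0$.

Form Equation 5. Append a term with $v_*=0$ and $\beta_*=Me_1$, where the integer $M$ exceeds every $|\beta_{j,1}|$. Realize Equation 6 with $(*,+)$ as the unique best arm.

If $\phi$ has a root, then $s(\tau)$ cannot pass the first nonnegative zero of $u$. All logits stay bounded, so the policy does not converge to any arm. If $\phi$ has no root, then $s(\tau)$ increases to infinity. Hence $z_1\to\infty$ while the other coordinates of $z$ stay bounded. The choice of $M$ gives $p_{*,+}\to1$.

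It remains to compute the bandit. For each $L$, consider the assertion that $L$ levels in $[0,1]$, a probability table and some $c>0$ give $q^\nu=cq$ with unique best arm $(*,+)$. This is a first-order sentence over the reals with rational coefficients. The Tarski–Seidenberg procedure decides it and, when it is true, yields an algebraic solution. By Theorem 1, the search over $L$ terminates. □

## C ROBUST SIMULATION AND THE ROLLOUT THRESHOLD

### C.1 Local models

Let $\mathcal Q_n$ consist of the vector fields $F(y)=a+Ly+Q(y)$ on $\mathbb R^n$, where $Q$ is homogeneous quadratic and $\langle y,Q(y)\rangle=0$.

**Lemma 4.** *Fix $G\ge3$, $F\in\mathcal Q_n$, $y_0\in\mathbb R^n$, a compact set $\mathcal C$, an integer $r\ge0$ and $\varepsilon'>0$. There are a nonempty open set $\mathcal U$ of $(n+1)$-armed bandits, affine coordinates $y$ on $\mathbf 1^\perp$ with $y(0)=y_0$, and $\lambda>0$ such that Equation 3 reads*

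$$\dot y=\lambda F^\nu(y),\qquad\|F^\nu-F\|_{C^r(\mathcal C)}<\varepsilon'\qquad(\nu\in\mathcal U).$$

*Every ordering of the arm means occurs in $\mathcal U$.*

*Proof.* Translation preserves $\mathcal Q_n$, so assume $y_0=0$. Let $K=n+1$ and let $E:\mathbb R^n\to\mathbf 1^\perp$ be a linear isometry. For $\delta>0$, put

$$Y(p)=(K/\delta)E^\top p,\qquad u(p)=EF(Y(p)),\qquad q=u-\langle p,u\rangle\mathbf 1.$$

The cubic part of the baseline cancels:

$$\langle p,u\rangle=(\delta/K)\langle Y,F(Y)\rangle=(\delta/K)\langle Y,a+LY\rangle.$$

Hence $q\in\mathfrak Z_3$. Theorem 1 realizes $cq$ with equal means.

Write $\theta=\delta Ey$. Then $Kp=\mathbf 1+\delta Ey+O(\delta^2)$ and $Y(p)=y+O(\delta)$, with errors measured in $C^r(\mathcal C)$. Therefore

$$\dot y=\frac c\delta E^\top(p\circ q)=\frac{c}{K\delta}\big(F(y)+O(\delta)\big).$$

Choose $\delta$ small, then $c$, and put $\lambda=c/(K\delta)$. The coefficients of $q^\nu$ are continuous in the probability table, so the estimate holds on a neighborhood $\mathcal U$. The laws have full support on at least two levels and equal means. Arbitrarily small perturbations therefore produce every ordering. □

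### C.2 The sampled algorithm

*Proof of Theorem 3.* Let $L_X$ be a Lipschitz constant of $X$. Fix $\varepsilon_1>0$ smaller than both $\varepsilon e^{-L_XT}/(2T)$ and $\min_{\partial B}|\langle x,X(x)\rangle|$. Choose a polynomial $\sum_{|\alpha|\le m}c_\alpha x^\alpha$ within $\varepsilon_1/3$ of $X$ on $B$.

**Fast variables.** Introduce a variable $w_\alpha$ for each multi-index with $1\le|\alpha|\le m$. Identify $w_{e_i}=x_i$ and write $w_0=1$. For $|\alpha|\ge2$, choose $i(\alpha)$ with $\alpha_{i(\alpha)}>0$, and put

$$\alpha^-=\alpha-e_{i(\alpha)},\qquad\rho_\alpha=w_\alpha-x_{i(\alpha)}w_{\alpha^-}.$$

Define a vector field $F_0$ by

$$\dot x=\sum_{|\alpha|\le m}c_\alpha w_\alpha,\qquad\dot w_\alpha=-\Lambda_\alpha\rho_\alpha\quad(|\alpha|\ge2).$$

Let $\mathcal C$ be the compact set on which $U_0=|x|^2-1$ and all $U_\alpha=\rho_\alpha^2-\sigma^2$ are nonpositive. Induction on $|\alpha|$ gives $|w_\alpha-x^\alpha|\le m\sigma$ on $\mathcal C$. Choose $\sigma>0$ so that $|\dot x-X(x)|\le2\varepsilon_1/3$ there. Then $\dot U_0<0$ on $\mathcal C\cap\{U_0=0\}$.

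Next,

$$\dot\rho_\alpha=-\Lambda_\alpha\rho_\alpha-\frac d{dt}\big(x_{i(\alpha)}w_{\alpha^-}\big).$$

The last term is bounded on $\mathcal C$ and involves only rates of lower degree. Choose the rates $\Lambda_\alpha$ in order of degree, each so large that $\dot U_\alpha<0$ on $\mathcal C\cap\{U_\alpha=0\}$.

Let $w^0=(x_0^\alpha)_\alpha$. By compactness there is $\beta>0$ such that every defining function $U$ satisfies

$$U(w^0)<-\beta,\qquad\langle\nabla U,F_0\rangle<0\ \text{ on }\ \mathcal C\cap\{U\ge-\beta\}.\tag{11}$$

**Norm conservation.** For each $|\alpha|\ge2$, add $-s\Lambda_\alpha x_{i(\alpha)}w_\alpha$ to the equation of $w_{\alpha^-}$, where $s>0$. Call the result $F_s$. Its quadratic part $Q$ satisfies $\sum_\alpha s^{|\alpha|}w_\alpha Q_\alpha=0$, since each added term cancels the corresponding original term in this sum. Thus $F_s\in\mathcal Q_n$ in the coordinates $y_\alpha=s^{|\alpha|/2}w_\alpha$, where $n$ is the number of variables.

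As $s\to0$, $F_s\to F_0$ uniformly on $\mathcal C$. Fix $s$ small, then apply Lemma 4 with a sufficiently small error and initial point $w^0$. In the coordinates $w$, every $F^\nu$ with $\nu\in\mathcal U$ satisfies Equation 11 in place of $F_0$. Its $x$ component is within $\varepsilon_1$ of $X(x)$ on $\mathcal C$. Let $\pi(\theta)$ be the $x$ component of $w(\theta)$.

**Confinement.** Write $w^k=w(\theta_k)$. Equation 2 becomes

$$w^{k+1}=w^k+\lambda\eta_kF^\nu(w^k)+\eta_k\zeta_k,$$

where $\zeta_k$ is a martingale difference. Since $S$ is finite, $F^\nu$ and $\zeta_k$ are bounded uniformly over $\mathcal U$. Take $\eta_*\le1$. Constants $C$ below do not depend on $\nu$ or the steps.

Let $k_*$ be the first exit time from $\mathcal C$. Consider the finitely many martingales

$$\sum_{i<k\wedge k_*}\eta_i\zeta_i,\qquad\sum_{i<k\wedge k_*}\eta_i\langle\nabla U(w^i),\zeta_i\rangle.$$

Their second moments are at most $C\eta_*^2$. By Doob's inequality, with probability at least $1-\varepsilon$ they all stay within $h=C\eta_*/\sqrt\varepsilon$ of zero. Work on this event.

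Suppose $k_*<\infty$, and choose $U$ with $U(w^{k_*})>0$. Let $k<k_*$ be the last index with $U(w^k)<-\beta$. At all later indices before $k_*$, the drift of $U$ is negative by Equation 11. Taylor's formula gives

$$U(w^{k_*})\le-\beta+C\eta_*+2h+C\eta_*^2.$$

This is negative for small $\eta_*$, a contradiction. The iterates therefore stay in $\mathcal C$ forever.

**Tracking.** Put $x^i=\pi(\theta_i)$. Whenever $k\le l$ and $\tau_l-\tau_k\le T$,

$$\Big|x^l-x^k-\sum_{i=k}^{l-1}\lambda\eta_iX(x^i)\Big|\le\varepsilon_1T+2h.$$

The points $\varphi_{\tau_i-\tau_k}(x^k)$ satisfy the same relation with error at most $C\eta_*^2$. The discrete Gronwall inequality bounds the left side of Equation 7 by

$$(\varepsilon_1T+2h+C\eta_*^2)\,e^{L_XT}.$$

This is at most $\varepsilon$ for small $\eta_*$. □

### C.3 Four arms and two rollouts

*Proof of Proposition 2.* (a) The classical Lorenz field

$$\big(10(y_2-y_1),\ \ 28y_1-y_2-y_1y_3,\ \ y_1y_2-\tfrac83y_3\big)$$

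has quadratic part $(0,-y_1y_3,y_1y_2)$, which is orthogonal to $y$. It therefore belongs to $\mathcal Q_3$. Tucker (2002) proves that this field has a robust strange attractor. The attractor persists, and remains exponentially mixing, for smooth fields sufficiently $C^1$-close on a trapping neighborhood (Araújo & Melbourne, 2016, Theorem 1.1). Apply Lemma 4 with $r=2$, with $\mathcal C$ a ball containing that neighborhood, and with $y_0$ inside the neighborhood.

(b) For $G=2$ we have $q^\nu=Mp$, where $M_{oj}=\int A_1\,d\nu_o\,d\nu_j$ is skew-symmetric. Put $\varrho=Z^2e^{-\sum_j\theta_j}$. Since $M_{oo}=0$, the expression

$$\varrho\,\dot\theta_o=e^{-\sum_{j\ne o}\theta_j}\sum_{j\ne o}M_{oj}e^{\theta_j}$$

does not depend on $\theta_o$. Hence $\varrho\dot\theta$ has zero divergence. It has no component along $\mathbf 1$, so its restriction to $\mathbf 1^\perp$ also has zero divergence. On that hyperplane, $\varrho=Z^2$.

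Suppose a time-$t$ map sent a nonempty compact set into its interior. The interior minus the image would be open, and it would be nonempty because $\mathbf 1^\perp$ is connected and noncompact. The image would then have strictly smaller invariant measure, a contradiction. □
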